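# A SHARP ANGLE CONDITION FOR THE CONVERGENCE OF NEWTON–GMBACK AND RESTARTED ARNOLDI METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton iterations for real systems in which each correction is computed from the initial guess 0 by $m$ steps of GMBACK, MINPERT, GMRES or the Arnoldi method (FOM), and is then multiplied by a factor $\omega$. Suppose that, at the solution, the Jacobian is Lipschitz continuous, has positive definite symmetric part, and has its field of values in the sector $|\arg z|\le\theta$. We prove that the iterates converge locally for every $m$ if $0<\omega<2\cos^2\theta$, and that their Euclidean errors decrease at each step. For the undamped methods the condition is $\theta<\pi/4$. There is no restriction on the condition number, the relative residuals or the backward errors. In particular, the restarted Arnoldi method converges, with any restart length, for every real linear system of this class with $\theta<\pi/4$.

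For GMBACK and the Arnoldi method, the bound $2\cos^2\theta$ cannot be increased for any $m$ and any $\theta\in(0,\pi/2)$. We also bound the relative backward error of GMBACK on this class by $3(10/m)^{\alpha}$, where $\alpha=2-2\theta/\pi$. It follows that, for fixed admissible $\theta$ and $\omega$, the worst-case convergence factor of Newton–GMBACK is $1-\Theta(m^\alpha/\kappa)$ when $m^\alpha\le\kappa/2$. Here $\kappa$ bounds the ratio of the norm of the Jacobian to the least eigenvalue of its symmetric part.

**Key words:** Nonlinear systems, inexact perturbed Newton methods, backward errors, field of values, Krylov methods (GMBACK, MINPERT, GMRES, FOM), restarts, monotone errors.

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R^N$. We want to solve $F(y)=0$ under the following assumptions:

**(C1)** $F(y^*)=0$, and $F$ is continuously differentiable on a neighborhood of the ball $\|y-y^*\|\le R$;

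**(C2)** $\|F'(y)-F'(y^*)\|\le L\|y-y^*\|$ on this ball.

For large $N$, the linear systems of the Newton method are usually treated by a few steps of a Krylov solver. We allow perturbations $\Delta_k,\delta_k$ of the data, as in the inexact perturbed Newton model of Cătinaş [1], and a relaxation factor $\omega>0$:

$$
\text{(NK)}\qquad
\begin{aligned}
&\text{Set } A_k=F'(y_k)+\Delta_k,\quad b_k=-F(y_k)+\delta_k\\
&\text{Compute } s_k \text{ by } m_k\ge1 \text{ Krylov steps for } A_ks=b_k,\text{ starting from }0\\
&\text{Set } y_{k+1}=y_k+\omega s_k .
\end{aligned}
$$

The solvers considered here are the Arnoldi method [2], GMRES [3], and two methods that minimize a backward error, GMBACK [4] and MINPERT [5].

The theory of Dembo, Eisenstat and Steihaug [6] gives local convergence when the relative residuals stay uniformly below 1. GMRES has this property for every $m$ if the symmetric part of the matrix is positive definite, by the estimate of Eisenstat, Elman and Schultz [7]. GMBACK and the Arnoldi method do not. For $m=1$ both reduce to steepest descent, whose relative residual can be arbitrarily large even for symmetric positive definite matrices.

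Cătinaş [1] related the convergence orders of Newton–GMBACK to the decay of the backward errors, assuming that the iterates converge. He also showed that a GMBACK step can increase the Euclidean error arbitrarily close to the solution. In his experiments $m$ was fixed and the backward errors did not decay, yet the iterates approached the solution. This leaves a basic question open: *for which Jacobians does Newton–GMBACK converge with a fixed subspace dimension, and how fast?*

For the Arnoldi method, the question arises already when $F$ is affine, since (NK) is then the restarted method. It converges for symmetric positive definite matrices, but can diverge when only the symmetric part is positive definite [8]. For general matrices, the residual norms in its initial cycles can be prescribed [9]. Decrease of the Euclidean error is classical in the symmetric positive definite case: see Hestenes and Stiefel [10] for conjugate gradients, and Fong and Saunders [11] for MINRES.

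Backward errors have recently been bounded independently of the condition number. The relative backward error after $m$ steps can be made $\mathcal O(m^{-2})$ for symmetric positive semidefinite matrices [12], and $\mathcal O(m^{-1})$ for symmetric ones [13]. Bounds for GMBACK on nonsymmetric matrices, involving the condition number of an eigenvector matrix, are given in [14]. These results do not settle the question above, because the usual perturbation argument needs backward errors below the least singular value of the Jacobian.

We give an answer in terms of one angle. Write a real matrix as $A=S+K$, with $S$ symmetric and $K$ skew-symmetric. If $S$ is positive definite, the *angle* of $A$ is

$$\theta(A)=\arctan\|S^{-1/2}KS^{-1/2}\|\in[0,\pi/2).$$

It is the half-angle of the smallest sector $|\arg z|\le\theta$ that contains the field of values of $A$. Let $\mathcal A(\theta,\mu,M)$ be the set of real matrices with

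$$\lambda_{\min}(S)\ge\mu>0,\qquad \|A\|\le M,\qquad \theta(A)\le\theta<\pi/2 .$$

Throughout, we put

$$c=\cos^2\theta,\qquad \alpha=2-2\theta/\pi,\qquad \kappa=M/\mu .$$

On this class, and for sufficiently small perturbations, all four versions of (NK) converge locally with decreasing Euclidean errors when $\omega<2c$. For $\theta>0$ and $\omega>2c$, the GMBACK and Arnoldi versions can diverge, whatever the value of $m$.

Section 2 shows that the four solvers produce convex combinations of the Arnoldi iterates, and compares these combinations with the exact solution. Section 3 bounds the backward errors of GMBACK. The convergence theorem is proved in Section 4. Section 5 shows that its threshold and its rate for GMBACK are sharp, and applies it to the Bratu problem. Section 6 concludes.

We denote by $\langle\cdot,\cdot\rangle$ the Euclidean inner product, and by $\|\cdot\|$ the Euclidean norm and the operator norm it induces. We write $|v|_S^2=\langle Sv,v\rangle=\langle Av,v\rangle$.

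## 2 Krylov Solvers for Matrices with Positive Definite Symmetric Part

Consider the system $Ax=b$, with $A\in\mathcal A(\theta,\mu,M)$, $b\ne0$ and solution $x^*$. Since $S^{-1/2}KS^{-1/2}$ is skew-symmetric, $\|I+S^{-1/2}KS^{-1/2}\|\le c^{-1/2}$. Therefore

$$|\langle Au,v\rangle|\le c^{-1/2}\,|u|_S\,|v|_S,\qquad u,v\in\mathbb R^N. \tag{1}$$

Let $\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$, with $\mathcal K_0=\{0\}$, and let $n$ be the largest dimension of these subspaces.

### 2.1 The Arnoldi Method

The Arnoldi iterates are defined by

$$x_j\in\mathcal K_j,\qquad r_j:=b-Ax_j\perp\mathcal K_j,\qquad j=0,\dots,n.$$

They exist and are unique because $S$ is positive definite. We have $x_0=0$ and $x_n=x^*$. For $j<n$ the vectors $b,\dots,A^jb$ are independent, so $r_j\neq0$. Hence $r_0,\dots,r_{j-1}$ is an orthogonal basis of $\mathcal K_j$ for $j\le n$. Put

$$\rho_j=\|r_j\|,\qquad D_{lj}=|x_j-x_l|_S^2 .$$

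For conjugate gradients, the first relation below goes back to [10]. It does not require symmetry. The inequalities follow by the argument of Céa's lemma.

**Lemma 2.1.** *For $0\le l<j\le n$ we have $\langle x_j,r_l\rangle=D_{lj}>0$, so that*

$$x_j=\sum_{l<j}\frac{D_{lj}}{\rho_l^2}\,r_l . \tag{2}$$

*Moreover, for $0\le l\le i\le j\le n$,*

$$cD_{li}\le D_{lj},\qquad cD_{ij}\le D_{lj}. \tag{3}$$

*Proof.* Since $x_l\perp r_l$ and $x_j-x_l\perp r_j$,

$$\langle x_j,r_l\rangle=\langle x_j-x_l,r_l-r_j\rangle=\langle x_j-x_l,A(x_j-x_l)\rangle=D_{lj}.$$

This number is positive because $r_l\ne r_j$.

The vector $x_i-x_l$ is orthogonal to both $r_i$ and $r_j$. Thus

$$D_{li}=\langle r_l-r_i,x_i-x_l\rangle=\langle A(x_j-x_l),x_i-x_l\rangle,$$

$$D_{ij}=\langle r_i-r_j,x_j-x_i\rangle=\langle A(x_j-x_i),x_j-x_l\rangle .$$

Now (3) follows from (1). $\square$

### 2.2 GMRES, GMBACK and MINPERT

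By the standard formulas for backward errors [15], [4], [5], these three solvers with initial guess 0 minimize over $x\in\mathcal K_m$, respectively,

$$\|b-Ax\|,\qquad \frac{\|b-Ax\|}{\|x\|},\qquad \frac{\|b-Ax\|}{\sqrt{1+\|x\|^2}} .$$

For $m\ge n$, they and the Arnoldi method return $x^*$. For general matrices the last two minima need not be attained, and the algorithms then break down. This cannot happen in our setting.

The GMRES case of the next result is known; see [16].

**Theorem 2.1.** *Let $A\in\mathcal A(\theta,\mu,M)$ and $1\le m<n$. Each of the three problems has a unique minimizer $s$, and*

$$s=\sum_{j=0}^m w_jx_j,\qquad w_j\ge0,\qquad \sum_{j=0}^m w_j=1 .$$

*For GMRES, GMBACK and MINPERT, the weights are proportional, respectively, to*

$$\frac1{\rho_j^2},\qquad \frac{\langle x_j,s\rangle}{\rho_j^2},\qquad \frac{1+\langle x_j,s\rangle}{\rho_j^2}. \tag{4}$$

*Proof.* By (2), the vectors $x_1,\dots,x_m$ form a basis of $\mathcal K_m$, and $\langle x_i,x_j\rangle>0$ for $i,j\ge1$. Every $x\in\mathcal K_m$ therefore has a unique representation $x=\sum_{j=0}^m w_jx_j$ with real $w_j$ of sum 1. Then

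$$b-Ax=\sum_j w_jr_j,\qquad \|b-Ax\|^2=\sum_j w_j^2\rho_j^2 .$$

This gives the assertion for GMRES.

Let $t=0$ for GMBACK and $t=1$ for MINPERT, and put $\xi_j=w_j\rho_j$. The problem is to maximize

$$\frac{t+\|x\|^2}{\|b-Ax\|^2}=\frac{\langle G\xi,\xi\rangle}{\langle\xi,\xi\rangle},\qquad G_{ij}=\frac{t+\langle x_i,x_j\rangle}{\rho_i\rho_j},$$

subject to $\sum_j\xi_j/\rho_j=1$.

For $t=1$, all entries of $G$ are positive. For $t=0$, the row and column of index 0 vanish and the other entries are positive. By Perron's theorem, in both cases the largest eigenvalue of $G$ is simple and has a nonnegative eigenvector. Exactly one multiple of this vector satisfies the constraint, and that multiple is nonnegative. The eigenvalue equation is (4). $\square$

### 2.3 The Euclidean Errors

The following inequality is the basis of the convergence theory.

**Theorem 2.2.** *Let $A\in\mathcal A(\theta,\mu,M)$, and let $s$ be obtained from the initial guess 0 by any number $m\ge1$ of steps of one of the four solvers. Then*

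$$\langle s,x^*\rangle\ge\cos^2\theta\,\|s\|^2 . \tag{5}$$

*Consequently, for every $\omega>0$,*

$$\|x^*-\omega s\|^2\le\|x^*\|^2-\omega(2\cos^2\theta-\omega)\|s\|^2 .$$

*Proof.* We have $\langle x_j,r_l\rangle=0$ for $l\ge j$. Together with Lemma 2.1, this gives

$$0\le c\,\langle x_j,r_l\rangle\le D_{ln}=\langle x^*,r_l\rangle,\qquad 0\le j\le n,\quad 0\le l<n .$$

By Theorem 2.1, the same inequalities hold with $s$ in place of $x_j$. Multiply them by $\langle s,r_l\rangle/\rho_l^2$ and sum over $l$ to obtain (5). The second inequality follows by expanding the square. $\square$

**Remark 2.1.** If $A$ is symmetric, we may take $c=1$. The coordinates of $x_j$ in (2) are then nondecreasing in $j$, and so is $\langle x_j,s\rangle$. By (4) and Chebyshev's sum inequality, each coordinate of the GMBACK or MINPERT solution lies between the corresponding coordinates of the GMRES solution and of $x^*$. For symmetric positive definite systems, their Euclidean errors therefore never exceed that of GMRES with the same $m$. $\square$

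For nonlinear problems we need a quantitative form of (5) that tolerates perturbations of the right-hand side.

**Lemma 2.2.** *Under the assumptions of Theorem 2.2, for every $v\in\mathbb R^N$,*

$$\frac{c^2\|b\|}{M}\le\|s\|\le\frac{\|b\|}{\mu}, \tag{6}$$

$$\langle s,x^*\rangle\ge\frac{c^2}{4}\,\frac{\mu\|s\|}{\|b\|}\,\|x^*\|^2, \tag{7}$$

$$|\langle s,A^{-1}v\rangle|\le\frac{3\|v\|}{c\,\mu\|x^*\|}\,\langle s,x^*\rangle . \tag{8}$$

*Proof.* For $j\ge1$ we have

$$\mu\|x_j\|^2\le D_{0j}=\langle x_j,b\rangle\le\|x_j\|\,\|b\|. \tag{9}$$

By convexity, this gives the upper bound in (6).

For the lower bound, (4) shows that either $w_0=0$ or $w_0\rho_0^2\le w_1\rho_1^2$. In both cases

$$1-w_0\ge\frac{\rho_0^2}{\rho_0^2+\rho_1^2}=\frac{\|b\|^2}{\|Ax_1\|^2}.$$

Applying (1) to $x_1$ and $Ax_1$ gives $\|Ax_1\|^2\le MD_{01}/c$. Hence, by (3),

$$\langle s,b\rangle=\sum_{j\ge1}w_jD_{0j}\ge c(1-w_0)D_{01}\ge c^2\|b\|^2/M,$$

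which completes (6).

By the triangle inequality, it suffices to prove (7) and (8) for $s=x_j$, $j\ge1$. Put $z=A^{-1}v$. Then $\|z\|\le\|v\|/\mu$ and $|z|_S^2=\langle v,z\rangle\le\|v\|^2/\mu$.

Suppose first that $\|x^*-x_j\|\le\|x^*\|/2$. Then

$$\langle x_j,x^*\rangle\ge\tfrac12\|x^*\|^2,\qquad \|x_j\|\le\tfrac32\|x^*\|.$$

Inequality (7) follows from (9), and (8) from the Cauchy–Schwarz inequality.

Suppose next that $\|x^*-x_j\|>\|x^*\|/2$. By (3),

$$D_{ln}\ge cD_{jn}\ge c\mu\|x^*\|^2/4,\qquad l<j. \tag{10}$$

Let $\tau=\sum_{l<j}D_{lj}/\rho_l^2$. From (2), (3) and (9),

$$\|x_j\|^2=\sum_{l<j}\frac{D_{lj}^2}{\rho_l^2}\le\frac{\tau D_{0j}}c\le\frac{\tau\|x_j\|\,\|b\|}{c}.$$

Thus $\tau\ge c\|x_j\|/\|b\|$. On the other hand,

$$\langle x_j,x^*\rangle=\sum_{l<j}\frac{D_{lj}}{\rho_l^2}D_{ln}\ge\frac{\tau c\mu\|x^*\|^2}{4},$$

and (7) follows. Finally, (1) and (10) give, for $l<j$,

$$|\langle r_l,z\rangle|=|\langle A(x^*-x_l),z\rangle|\le\frac{\|v\|\sqrt{D_{ln}}}{\sqrt{c\mu}}\le\frac{2\|v\|}{c\mu\|x^*\|}D_{ln}.$$

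Multiplying by $D_{lj}/\rho_l^2$ and summing gives (8). $\square$

## 3 The Magnitude of the Backward Errors of GMBACK

We use the following estimate of Beckermann, which is obtained with Faber polynomials.

**Theorem 3.1.** [17] *Let $\Omega\subset\mathbb C$ be a compact convex set, not reduced to a point, that contains the field of values of a square matrix $B$. Let $g$ be the Green function of $\mathbb C\setminus\Omega$ with pole at infinity. For every $z_0\notin\Omega$ and $k\ge1$ there is a polynomial $H$ of degree at most $k$ such that*

$$H(z_0)=1,\qquad \|H(B)\|\le3e^{-kg(z_0)} .$$

If $B$ and $z_0$ are real, we may replace the coefficients of $H$ by their real parts.

From now on, $\Omega$ is the closed circular sector $\{|z|\le1,\ |\arg z|\le\theta\}$, and $g$ is extended by zero on $\Omega$. We need two standard estimates at its vertex:

$$g(-\eta)\ge(\log2)(\eta/2)^{1/\alpha}\quad(0<\eta\le2),\qquad\quad g(z)\le3|z|^{1/\alpha}\quad(|z|\le1). \tag{11}$$

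For the first, compare $g$ with $(\log 2)\operatorname{Re}(-z/2)^{1/\alpha}$ on the domain $|z|<2$, $|\arg(-z)|<\alpha\pi/2$. The latter function vanishes on the two radii. On the arc it is at most $\log2$, while $g\ge\log 2$ there because $\Omega$ lies in the unit disk. The maximum principle gives the estimate.

For the second, $\Omega\supset[0,1]$ implies $g\le\log(3+\sqrt8)$ on the unit disk. In the variable $(-z)^{1/\alpha}$, the function $g$ is harmonic on a half-disk and vanishes on its diameter. Odd reflection and the Schwarz lemma for harmonic functions give $g(z)\le\frac4\pi\log(3+\sqrt8)\,|z|^{1/\alpha}$.

**Theorem 3.2.** *Let $A$ be real, with positive definite symmetric part and $\theta(A)\le\theta<\pi/2$. For every $b\neq0$ and $m\ge1$, the GMBACK solution $s\in\mathcal K_m$ satisfies*

$$\frac{\|b-As\|}{\|s\|}\le3\Big(\frac{10}{m}\Big)^{\alpha}\|A\| .$$

*Proof.* We may assume that $\|A\|=1$. The trial vectors $tb$, with $t\to\infty$, show that the left-hand side is at most 1. We may therefore also assume that $k=\lceil m/2\rceil\ge5$.

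Put $\eta=2(5/k)^\alpha$, and apply Theorem 3.1 to $A\oplus0$ with $z_0=-\eta$. By (11), there is a real polynomial $H$ of degree at most $k$ with

$$H(-\eta)=1,\qquad \|H(A)\|\le\tfrac18,\qquad |H(0)|\le\tfrac18 .$$

Choose $\eta'\in(0,\eta)$ with $H(-\eta')=1/2$, and define

$$P(z)=4H(z)\big(1-H(z)\big)\frac{\eta-\eta'}{z+\eta},\qquad Q(z)=\frac{1-P(z)}{z+\eta'} .$$

Then $P$ is a polynomial and $P(-\eta')=1$. So $Q$ is a polynomial, of degree at most $2k-2\le m-1$.

Since $S$ is positive definite,

$$\|(A+\eta I)^{-1}\|\le1/\eta,\qquad \|(A+\eta'I)(A+\eta I)^{-1}\|\le1 .$$

It follows that

$$\|P(A)\|\le\tfrac9{16},\qquad \|(A+\eta'I)P(A)\|\le\tfrac9{16}(\eta-\eta').$$

The vector $x=Q(A)b\in\mathcal K_m$ satisfies $(A+\eta'I)x=(I-P(A))b$. Hence $x\ne0$ and

$$b-Ax=\eta'x+P(A)b=\eta'x+(I-P(A))^{-1}(A+\eta'I)P(A)x .$$

Thus $\|b-Ax\|\le\frac97\eta\|x\|\le3(10/m)^\alpha\|x\|$. The minimizing property of $s$ completes the proof. $\square$

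For $\theta=0$ this recovers the order $m^{-2}$ of [12], with a larger constant. For $\theta>0$ the matrix need not be normal or diagonalizable.

## 4 Convergence Results for the Newton–Krylov Methods

In the following theorem, the solver and the dimension $m_k$ may change from step to step. The iteration stops if it reaches $y^*$.

**Theorem 4.1.** *Assume Conditions* **(C1)**, **(C2)** *and $\|y_0-y^*\|\le R$. Let $0<\omega<2\cos^2\theta$, and put*

$$\sigma=\min\{\omega,\ 2\cos^2\theta-\omega\},\qquad \gamma=\sigma/48 .$$

*Suppose that at each step of* (NK) *we have $A_k\in\mathcal A(\theta,\mu,M)$ and*

$$L\|y_0-y^*\|+\|\Delta_k\|\le\gamma\mu,\qquad \|\delta_k\|\le\tfrac12\gamma\mu\|y_k-y^*\| .$$

*Then no breakdown occurs, and there is a constant $a>0$, depending only on $\theta$ and $\omega$, with the following properties.*

(a) *For any of the four solvers and any $m_k\ge1$,*

$$\|y_{k+1}-y^*\|\le e^{-a/\kappa}\,\|y_k-y^*\|,\qquad k=0,1,\dots$$

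(b) *If GMBACK is used at every step, with $m_k\ge m$, then*

$$\|y_k-y^*\|\le\max\big\{e^{-akm^\alpha/\kappa},\ 2\kappa e^{-ak}\big\}\,\|y_0-y^*\|,\qquad k=0,1,\dots$$

*Proof.* Put $J=F'(y^*)$ and $e_k=y^*-y_k$. Assume inductively that $0<\|e_k\|\le\|e_0\|$. We omit the index $k$ and write $e_+=e-\omega s$. The hypotheses give

$$\|A-J\|\le\gamma\mu,\qquad \|b-Je\|\le\tfrac L2\|e\|^2+\|\delta\|\le\gamma\mu\|e\| . \tag{12}$$

Hence $v=Ae-b$ satisfies $\|v\|\le2\gamma\mu\|e\|$. With $x^*=A^{-1}b$, we have

$$e=x^*+A^{-1}v,\qquad \|x^*\|\ge\tfrac12\|e\|,\qquad \|b\|\ge\tfrac12\mu\|e\| . \tag{13}$$

In particular $b\ne0$, and $s$ is well defined by Section 2.

By (8), $|\langle s,A^{-1}v\rangle|\le(12\gamma/c)\langle s,x^*\rangle$. Using (5) and $24\gamma\le(2c-\omega)/2$, we obtain

$$
\begin{aligned}
\|e\|^2-\|e_+\|^2&=2\omega\langle s,e\rangle-\omega^2\|s\|^2\\
&\ge\frac\omega c\,(2c-\omega-24\gamma)\,\langle s,x^*\rangle
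\ \ge\ \frac{\omega(2c-\omega)}{2c}\,\langle s,x^*\rangle .
\end{aligned}
$$

Put $u_k=\mu\|s_k\|/\|b_k\|$ and $a_0=c\,\omega(2c-\omega)/64$. By (7) and (13), the last expression is at least $2a_0u_k\|e\|^2$. Therefore

$$\|e_{k+1}\|\le\exp(-a_0u_k)\,\|e_k\| . \tag{14}$$

This closes the induction. Since $u_k\ge c^2/\kappa$ by (6), assertion (a) holds for any $a\le a_0c^2$.

To prove (b), we show that the steps with small $u_k$ reduce $\|Je_k\|$ by a fixed factor. Write

$$Je_+=(1-\omega)b+\omega(b-As)+(Je-b)+\omega(A-J)s .$$

By (12), (13) and (6), each of the last two terms has norm at most $2\gamma\|b\|$. Theorem 3.2 gives

$$\|b-As\|\le300\,\kappa m^{-\alpha}u_k\|b\|.$$

We also have $\omega<2$, $|1-\omega|\le1-\sigma$ and $\|Je\|\ge(1-2\gamma)\|b\|$. Consequently

$$\frac{\|Je_{k+1}\|}{\|Je_k\|}\le\frac{1-\sigma+4\gamma+600\kappa m^{-\alpha}u_k}{1-2\gamma}\le\exp\Big(-\frac\sigma2+900\,\kappa m^{-\alpha}u_k\Big). \tag{15}$$

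Let $U=u_0+\dots+u_{k-1}$. If $U\ge\sigma km^\alpha/(3600\kappa)$, then (14) gives

$$\|e_k\|\le\exp\Big(-\frac{a_0\sigma}{3600}\,\frac{km^\alpha}{\kappa}\Big)\|e_0\| .$$

Otherwise, (15) gives $\|Je_k\|\le\exp(-\sigma k/4)\|Je_0\|$. By (12),

$$\|J\|\,\|J^{-1}\|\le\frac{M+\gamma\mu}{(1-\gamma)\mu}\le2\kappa,$$

so in this case $\|e_k\|\le2\kappa\exp(-\sigma k/4)\|e_0\|$.

Both assertions now hold with $a=\min\{a_0c^2,\ a_0\sigma/3600,\ \sigma/4\}$. $\square$

For local convergence, it is enough to check the angle at the solution.

**Corollary 4.1.** *Assume Conditions* **(C1)**, **(C2)**. *Suppose that $F'(y^*)$ has angle $\theta_0$ and that the least eigenvalue of its symmetric part is $\mu_0>0$. If $0<\omega<2\cos^2\theta_0$, there is $t>0$, depending only on $\theta_0$ and $\omega$, with the following property. Whenever*

$$\|y_0-y^*\|\le\min\{R,\ t\mu_0/L\},$$

*the unperturbed iterates* (NK) *converge q-linearly to $y^*$ in the Euclidean norm, for any of the four solvers and any dimensions $m_k\ge1$. The value $\omega=1$ is allowed if $\theta_0<\pi/4$.*

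*Proof.* For $t\le1/2$, the Jacobians on this ball belong to $\mathcal A(\theta,\mu_0/2,2\|F'(y^*)\|)$, where

$$\tan\theta=\frac{\tan\theta_0+t}{1-t}.$$

For small $t$ we have $\omega<2\cos^2\theta$ and $t\le\gamma/2$. The induction in the proof of Theorem 4.1 keeps the iterates in the ball, so the theorem applies. $\square$

The radius thus depends neither on the subspace dimensions nor on $\|F'(y^*)\|$. For affine mappings we may take $L=0$, and the convergence is global.

**Corollary 4.2.** *Let $A\in\mathcal A(\theta,\mu,M)$ with $\theta<\pi/4$. The restarted Arnoldi method for a real system $Ax=b$ converges for every initial approximation and every sequence of restart lengths. Each cycle multiplies the Euclidean error by at most $e^{-a/\kappa}$, where $a>0$ depends only on $\theta$. The same error bound holds for restarted GMRES.*

**Remark 4.1.** Let $f(z)=\int_0^\infty(z+t)^{-1}d\xi(t)$ be a Stieltjes function. The restarted Arnoldi approximation to $f(A)b$ is the integral of the restarted Arnoldi iterates for the systems $(A+tI)x=b$, started from 0. Its convergence was proved in [8] for Hermitian positive definite $A$, and a harmonic variant was introduced there for the nonsymmetric case.

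Under the assumptions of Corollary 4.2, $A+tI\in\mathcal A(\theta,\mu+t,M+t)$. Integrating the error bounds shows that the unmodified method has error at most $f(\mu)e^{-ak/\kappa}\|b\|$ after $k$ cycles. $\square$

## 5 Examples

In the first two examples, $F(y)=Ay$ with $A$ real and normal, $m_k=m$, and there are no perturbations.

For a real polynomial $f$, the norm $\|f(A)b\|$ depends only on the *spectral weights* of $b$, that is, the squared norms of its components in the eigenspaces. Suppose that the GMBACK or Arnoldi solution for $b=-Ay_0$ is $q(A)b$, and that

$$|1-\omega zq(z)|=\varrho>0\quad\text{at every eigenvalue } z \text{ of nonzero weight}. \tag{16}$$

The next right-hand side then has the same weights, multiplied by $\varrho^2$. Both solvers are homogeneous in $b$, so the same polynomial $q$ gives every subsequent step. Hence

$$\|y_k\|=\varrho^k\|y_0\|,$$

and $y_0$ may be scaled to lie arbitrarily close to $y^*=0$.

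### 5.1 Divergence Beyond the Threshold

**Theorem 5.1.** *Let $m\ge1$, $0<\theta<\pi/2$ and $\omega>2\cos^2\theta$. For each of the solvers GMBACK and Arnoldi, there is a real normal matrix $A$ of order $m+1$, with positive definite symmetric part and angle $\theta$, such that* (NK) *for $F(y)=Ay$, with $m_k=m$, diverges geometrically from points arbitrarily close to the solution.*

*Proof.* Let $A$ have the eigenvalues $\lambda=e^{i\theta}$, $\bar\lambda$, and $\lambda_j=j/\varepsilon$ for $j=1,\dots,m-1$, where $\varepsilon>0$ is small. These are the zeros of

$$\chi(z)=(z-\lambda)(z-\bar\lambda)\prod_{j=1}^{m-1}(1-\varepsilon z/j).$$

Then $\theta(A)=\theta$, and the least singular value of $A$ is 1. Each $\varepsilon\chi'(\lambda_j)$ extends smoothly to $\varepsilon=0$, with a nonzero value.

We seek $b$ with weight 1 at $\lambda$ and at $\bar\lambda$, and with weights $\nu_j>0$ at $\lambda_j$. Let $p$ be the real polynomial of degree at most $m$ determined by

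$$p(\lambda)=\zeta,\qquad 1-\omega+\omega p(\lambda_j)=-\varrho\operatorname{sign}\chi'(\lambda_j),\qquad \varrho=|1-\omega+\omega\zeta|,$$

where $\zeta\in\mathbb C$ is unknown. Put $q(z)=(1-p(z))/z$. Then (16) holds by construction. The function $q$ is a polynomial if $p(0)=1$, which by Lagrange interpolation means

$$-2\operatorname{Re}\frac{\zeta}{\lambda\chi'(\lambda)}-\sum_j\frac{p(\lambda_j)}{\lambda_j\chi'(\lambda_j)}=1 . \tag{17}$$

Consider GMBACK first, and let $s=q(A)b$, $r=p(A)b$. It suffices to find $\beta\in(0,1)$ such that

$$\langle r,b\rangle=0,\qquad A^tr+\beta s\perp\mathcal K_m . \tag{18}$$

Indeed, (18) says that $(1,s)$ lies in the kernel of the quadratic form $\|tb-Ax\|^2-\beta\|x\|^2$ on $\mathbb R\times\mathcal K_m$. For $x\in\mathcal K_m$ we then have

$$\|b-Ax\|^2-\beta\|x\|^2=\|A(x-s)\|^2-\beta\|x-s\|^2\ge0,$$

with equality at $x=s$. So $s$ is the GMBACK solution.

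Put $u(z)=z\overline{p(z)}+\beta\overline{q(z)}$, and let $\nu_z$ be the weight at the eigenvalue $z$. The second condition in (18) reads

$$\sum_z\nu_zu(z)f(z)=0\quad\text{for all real polynomials } f \text{ of degree less than } m .$$

For these polynomials, $\sum_zf(z)/\chi'(z)=0$. It is therefore enough that $\nu_zu(z)\chi'(z)$ be independent of $z$. Accordingly, we define

$$\nu_j=\frac{\operatorname{Re}\big(u(\lambda)\chi'(\lambda)\big)}{u(\lambda_j)\chi'(\lambda_j)}$$

and require

$$2\operatorname{Re}\zeta+\sum_j\nu_jp(\lambda_j)=0,\qquad \operatorname{Im}\big(u(\lambda)\chi'(\lambda)\big)=0 . \tag{19}$$

We solve the three real equations (17), (19) for $(\zeta,\beta)$ near $(-i\tan\theta,\ \sin^2\theta)$. There $\varrho>|1-\omega|$, so $p(\lambda_j)$ is bounded away from zero and has the sign opposite to that of $\chi'(\lambda_j)$. Also,

$$\varepsilon u(\lambda_j)=jp(\lambda_j)+\mathcal O(\varepsilon^2).$$

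Thus both sums over $j$ in (17), (19) equal $\varepsilon^2$ times smooth functions. At $\varepsilon=0$ the equations reduce to

$$\operatorname{Re}\zeta-\cot\theta\,\operatorname{Im}\zeta=1,\qquad \operatorname{Re}\zeta=0,\qquad \operatorname{Re}u(\lambda)=0 .$$

The first two form a nonsingular linear system, with solution $\zeta=-i\tan\theta$. For this value,

$$u(\lambda)=\frac{\beta-\sin^2\theta}{\cos\theta}+i\sin\theta,$$

so the third equation has the simple root $\beta=\sin^2\theta$.

The implicit function theorem now gives a solution for small $\varepsilon>0$, with $\beta\in(0,1)$. Its weights $\nu_j$ are positive, because $u(\lambda)\chi'(\lambda)\to-2\sin^2\theta$ and $u(\lambda_j)\chi'(\lambda_j)<0$. Finally,

$$\varrho^2\to(1-\omega)^2+\omega^2\tan^2\theta=1+\frac{\omega(\omega-2\cos^2\theta)}{\cos^2\theta}>1 .$$

For the Arnoldi method, the condition is $r\perp\mathcal K_m$. Use $u(z)=\overline{p(z)}$, the same formula for $\nu_j$, equation (17), and the second equation in (19). At $\varepsilon=0$ these two equations again form a nonsingular linear system with solution $\zeta=-i\tan\theta$. Now $u(\lambda)\chi'(\lambda)\to-2\sin\theta\tan\theta<0$. So the weights are positive for small $\varepsilon$, and $\varrho$ has the same limit. $\square$

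### 5.2 The Slowest Convergence of Newton–GMBACK

**Theorem 5.2.** *Let $0\le\theta<\pi/2$, $\omega>0$ and $1\le m^\alpha\le\kappa/2$. There are a normal matrix $A\in\mathcal A(\theta,\mu,M)$, of some finite order, and points $y_0\ne0$ arbitrarily close to 0, such that the Newton–GMBACK iterates for $F(y)=Ay$, with $m_k=m$, satisfy*

$$\|y_k\|\ge e^{-44km^\alpha/\kappa}\,\|y_0\|,\qquad k=0,1,\dots$$

*Proof.* We begin with a Markov inequality at a corner, of the type due to Szegő [18]. Let $f$ have degree at most $m$, with $|f|\le1$ on $\Omega$. The Bernstein–Walsh inequality $|f|\le e^{mg}$ and (11) give $|f|\le e^3$ on the disk $|z|\le m^{-\alpha}$. By the Schwarz lemma,

$$|f(z)|\le1+22m^\alpha|z|$$

on this disk.

The affine map $z\mapsto\mu+(M-\mu)z$ sends $-1/(\kappa-1)$ to 0, and $1/(\kappa-1)\le2/\kappa\le m^{-\alpha}$. Hence every polynomial $f$ of degree at most $m$ with $f(0)=1$ has maximum modulus at least $(1+44m^\alpha/\kappa)^{-1}$ on $\mu+(M-\mu)\Omega$.

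Since $(1+t)^{-1}>e^{-t}$ for $t>0$, a sufficiently fine finite subset $\Lambda$ of this set satisfies

$$\max_\Lambda|f|\ge e^{-44m^\alpha/\kappa} \tag{20}$$

for all such $f$. We choose $\Lambda$ invariant under conjugation and with more than $m$ points. Let $A$ be real and normal, with the points of $\Lambda$ as simple eigenvalues. Then $A\in\mathcal A(\theta,\mu,M)$.

Let $z_1,\dots,z_d$ be the points of $\Lambda$ in the closed upper half-plane. Choose a unit vector $v_j$ in the real invariant line or plane belonging to $z_j$. For a probability vector $\nu$, put $b_\nu=\sum_j\sqrt{\nu_j}\,v_j$.

If all $\nu_j$ are positive, the GMBACK solution is $q_\nu(A)b_\nu$ for a unique real polynomial $q_\nu$ of degree less than $m$. It is characterized by

$$\|b_\nu-Aq_\nu(A)b_\nu\|\,\|q(A)b_\nu\|\le\|b_\nu-Aq(A)b_\nu\|\,\|q_\nu(A)b_\nu\| \tag{21}$$

for all real $q$ of degree less than $m$. By (6), $q_\nu$ is locally bounded as a function of the positive vector $\nu$. Uniqueness and (21) then imply that it is continuous. Put

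$$f_\nu(z)=1-\omega zq_\nu(z),\qquad \varphi(\nu)=\big(|f_\nu(z_j)|^2\big)_{j=1}^d .$$

For $0<\varepsilon<1/d$, let $\Pi$ be the Euclidean projection onto the set of probability vectors with all entries at least $\varepsilon$. By Brouwer's theorem, the map $\nu\mapsto\Pi(\nu+\varphi(\nu))$ has a fixed point $\nu$. This point maximizes the linear function $\langle\varphi(\nu),\cdot\rangle$ on that set. Hence

$$|f_\nu(z_j)|=\max_\Lambda|f_\nu|\quad\text{whenever }\nu_j>\varepsilon . \tag{22}$$

Some $\nu_j$ is at least $1/d$, and $\|f_\nu(A)b_\nu\|\le1+\omega\kappa$ by (6). So (22) gives $\max_\Lambda|f_\nu|\le\sqrt d\,(1+\omega\kappa)$, uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$ we may therefore assume that $\nu\to\nu^*$ and $q_\nu\to q^*$.

Inequality (21) passes to the limit. Taking $q=1$ in it shows that $q^*(A)b_{\nu^*}\ne0$, so this vector is the GMBACK solution for $b_{\nu^*}$. By (22), condition (16) holds with

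$$\varrho=\max_{z\in\Lambda}|1-\omega zq^*(z)|.$$

The conclusion follows from (20). $\square$

Fix $\theta$ and $\omega\in(0,2\cos^2\theta)$, and let $m^\alpha\le\kappa/2$. Theorems 4.1(b) and 5.2 show that, under the assumptions of the former, the worst-case r-convergence factor of Newton–GMBACK with $m_k=m$ lies between $e^{-44m^\alpha/\kappa}$ and $e^{-am^\alpha/\kappa}$.

### 5.3 Bratu Problem

One of the test problems in [1] is

$$-\triangle u+\tau u_x+\lambda e^u=f$$

on the unit square, with Dirichlet boundary conditions. Take $\lambda\ge0$, and discretize by the five-point formula and central differences, with mesh size $h\le1/2$.

At every point, the symmetric part of the Jacobian dominates the discrete operator $-\triangle_h$, and the skew-symmetric part $K$ is the discrete convection term. For $t>0$, the formula for the eigenvalues of tridiagonal Toeplitz matrices gives

$$h^2\lambda_{\min}(-t\triangle_h+iK)=t(4-2\cos\pi h)-\sqrt{4t^2+\tau^2h^2}\,\cos\pi h .$$

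This is nonnegative if $32t^2\sin^2(\pi h/2)\ge\tau^2h^2\cos^2\pi h$. Since $\sin(\pi h/2)\ge(\pi h/2)\cos\pi h$, it suffices that $8\pi^2t^2\ge\tau^2$. Therefore

$$\tan\theta(F'(y))\le\frac{|\tau|}{2\sqrt2\,\pi}$$

for every mesh and every $y$.

By Corollary 4.1, all four methods converge locally, on every mesh and for every $m$, if

$$0<\omega<\frac{16\pi^2}{8\pi^2+\tau^2}.$$

This includes $\omega=1$ when $|\tau|\le8.8$. For the value $\tau=10$ used in [1], it includes $\omega\le0.88$. The undamped runs reported there lie slightly outside this guarantee.

## 6 Conclusions

For real matrices with positive definite symmetric part, and with initial guess 0, GMBACK and MINPERT never break down. Like GMRES, they return convex combinations of the Arnoldi iterates. In the orthogonal basis of the Arnoldi residuals, every coordinate of such a combination lies between zero and $1/\cos^2\theta$ times the corresponding coordinate of the solution.

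This gives local convergence of the Newton–Krylov methods, with decreasing Euclidean errors, for arbitrary subspace dimensions and $0<\omega<2\cos^2\theta$. For GMBACK and the Arnoldi method, no fixed subspace dimension extends this range over the whole class when $\theta>0$. The minimization of the backward error yields the rate $m^{2-2\theta/\pi}/\kappa$ of Newton–GMBACK, and this order is attained when $m^{2-2\theta/\pi}\le\kappa/2$.

We have not treated the borderline value $\omega=2\cos^2\theta$, nonzero initial guesses in GMBACK and MINPERT, or complex matrices. The largest angle for which GMRES always decreases the Euclidean error also remains to be determined.
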